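# Recursive Aggregates in Order-Free Answer Set Programming: Classifying Locally Stratified Recursion by Period

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what recursion through an aggregate adds to a logic program, for every operation on finite multisets of integers. We consider normal programs with finite partial answer sets whose recursive aggregates are locally stratified. They may use arbitrary arithmetic and arbitrary non-recursive aggregates, but no order on the names in their input. Each operation has a *period*: 1 for minimum and maximum, $q$ for counting modulo $q$, and 0 for count and sum. For function-free programs, recursion through one operation can be replaced by recursion through another, without increasing the number of partial answer sets, exactly when the first period divides the second. When divisibility fails, any replacement needs partial answer sets of more than quasi-polynomial total size, even if it guesses and builds compound terms. The results hold under the semantics of both clingo and dlv.

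## 1 Introduction

Aggregates let a rule of an answer set program refer to the size, sum or minimum of a set. When that set depends on the head of the rule, the aggregate is *recursive*. The ASP-Core-2 standard excludes this case (Calimeri et al. 2020). The semantics underlying clingo (Ferraris 2011; Gebser et al. 2015) and dlv (Faber, Pfeifer, and Leone 2011) admit it, and Fandinno and Hansen (2025) characterized both through intensional functions. One of their motivations is the *Company Control problem* (Mumick, Pirahesh, and Ramakrishnan 1990; Ross and Sagiv 1997), which can be written as

```
controls(X,Z) :- company(X), half(Z,Q),
    #sum{ P,X : owns(X,Z,P);
          P,Y : controls(X,Y), owns(Y,Z,P) } > Q.          (1)
```

Here `owns(X,Z,P)` says that `X` holds `P` shares of `Z`, and `half(Z,Q)` says that `Z` has issued `2Q` shares.

Such examples show that recursive aggregates are convenient, but not that they are needed. Moreover, the framework of Fandinno and Hansen accepts any operation in place of `sum`. Which operations gain anything from being used recursively? If a language supports recursion through some of them, which others does it obtain for free?

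Some restriction is needed for these questions to have content. Mumick and Shmueli (1995) showed that stratified aggregation expresses all computable queries when it is combined with arithmetic on ordered domains, or with function symbols on arbitrary domains. An answer set program can also guess an order. We therefore study programs that have no built-in order on the names in their input, and we account for the guesses they make and the atoms they build. We require recursive aggregates to be locally stratified, so that a ground aggregate refers only to earlier stages of the recursion. The clingo and dlv semantics agree on these programs.

In this setting, both questions are settled by a single integer. The *period* of an operation is the eventual period with which it responds to repeated copies of a weight, or 0 if there is none. We prove the following.

- If the period of one operation divides that of another, then the second can replace the first in the recursion of any function-free program, with no additional guessing (Theorem 4). The translation uses new arithmetic built-ins.
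- Otherwise, there is a three-rule program for which every replacement needs partial answer sets of total size $2^{2^{\Omega(\sqrt{\log n})}}$ on some inputs with $n$ names, for arbitrarily large $n$. The replacement may use guessing, function symbols and all non-recursive aggregates (Theorem 7).
- In the second case, function-free programs with boundedly many partial answer sets per level cannot even save one stratum of aggregation in general (Theorem 8).
- For Company Control the lower bound rises to $2^{n^{\Omega(1)}}$. It holds for programs that may guess and may recurse through operations of positive period (Theorem 9).

Thus the degrees of recursive aggregation form the lattice of natural numbers under divisibility.

The closest earlier work is that of Mumick and Shmueli. Zaniolo et al. (2017) give sufficient conditions under which recursive extrema agree with stratified ones. Alviano, Faber, and Gebser (2015) rewrite ground recursive aggregates into monotone ones, which remain recursive. Among lower bounds, Kolaitis (1991) separated stratified negation from fixed-point logic using game trees, and Hella et al. (2001) treated arbitrary aggregates without recursion. Differences between moduli are familiar from logics with modular quantifiers (Nurmonen 2000). The difficulty here is that the competing program has unbounded recursion and can also count *exactly*, in any fixed number of strata. We construct trees on which each such stratum uncovers information at only a few more heights.

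## 2 Preliminaries

**Syntax of programs.** Terms are built from integers, $\mathit{inf}$, $\mathit{sup}$, symbolic constants, variables and uninterpreted function symbols. A program without function symbols is *function-free*. The integers, $\mathit{inf}$ and $\mathit{sup}$ are *numbers*. *General* variables range over ground terms, and *numeric* variables over numbers.

An infinite set of symbolic constants is reserved as *names*. Names occur in inputs but not in programs. A *renaming* is a permutation of the names. A *built-in* is any relation on ground terms that is invariant under renaming. Equality, disequality and all relations on numbers are built-ins. An order on names is not, and in this sense our programs are *order-free*.

An *operation* is a function from finite multisets of integers to numbers. A *basic literal* is an atom, an atom preceded by $\mathit{not}$, or a built-in applied to terms. An *aggregate atom* has the form
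$$\#\mathit{op}\{\mathbf u_1:\mathbf l_1;\ \dots;\ \mathbf u_m:\mathbf l_m\}\prec\gamma. \tag{2}$$
In each *element* $\mathbf u_i:\mathbf l_i$, the first part is a tuple of terms and the second is a list of basic literals. The symbol $\prec$ is a comparison, and $\gamma$ is a number or a numeric variable.

The head of a rule is an atom. Its body consists of basic literals and aggregate atoms, the latter possibly preceded by $\mathit{not}$. Constraints and choice rules abbreviate such rules in the usual way. A variable is *global* if it occurs outside aggregate elements, and *local* otherwise.

A list of basic literals *binds* a variable if the variable occurs in one of its positive atoms, or is numeric and is defined by a built-in as a function of variables already bound. We assume that rules are *safe*:

- each local variable is bound by its element, with global variables counted as already bound;
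- each global variable that is general, or occurs in an element, is bound by the basic literals of the body.

An *input* $D$ is a finite set of facts whose arguments are names and integers. Its predicates come from a designated set of input predicates, which do not occur in heads.

An *instance* of a rule is a substitution for its global variables that satisfies the built-ins outside its aggregates. Instances of an element are obtained in the same way from its local variables. The ground program $G$ consists of $D$ and all rule instances.

Given a set $I$ of atoms, a ground aggregate collects the set of tuples from its element instances that are true in $I$. Its *value* is $\mathit{op}$ applied to the multiset of their weights. The *weight* of a tuple is its first member if that is an integer, and 0 otherwise. By safety, the collected set is finite when $I$ is finite. On infinite sets we give operations an arbitrary fixed value, which will play no role.

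**Levels.** The next definition combines aggregate stratification (Faber et al. 2008) with local stratification (Przymusinski 1988). It allows cycles through negation.

**Definition 1.** Let $O$ be a finite set of operations. An *$O$-program* is a finite program together with a natural number *rank* for each predicate and an ordinal *stage* for each ground atom. Stages are invariant under renaming. The *level* of an atom is the pair (rank, stage), and levels are ordered lexicographically. The atoms of level $(0,0)$ are exactly those with input predicates. We require:

- **(S1)** In each rule instance, atoms outside aggregates have level at most that of the head. Atoms in instances of aggregate elements have strictly smaller level.
- **(S2)** If a rule contains an aggregate whose operation is not in $O$, then the rank of its head is positive and exceeds the rank of every predicate in that aggregate.

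The *depth* of the program is its largest rank.

So an $O$-program may use every operation, but may recurse only through those in $O$. Every program in our syntax with no predicate dependency cycle through an aggregate can be ranked as an $\emptyset$-program.

**Answer sets.** Let $G^I$ be the positive program obtained by evaluating all built-ins, negated atoms and aggregate literals in $I$. Rules with a false such literal are dropped, and the true such literals are erased.

**Proposition 1.** *For a ground program $G$ satisfying (S1), the following conditions are equivalent: $I$ is a clingo answer set; $I$ is a dlv answer set; $I$ is the least model of $G^I$.*

We therefore speak simply of answer sets. Let $G_{<\alpha}$ consist of the rules whose heads have level below $\alpha$, and let $I_{<\alpha}$ be the corresponding part of $I$. We use $\le\alpha$ similarly. As in the splitting theorem (Lifschitz and Turner 1994), Proposition 1 shows that answer sets are built level by level. In particular, an answer set of $G_{<\alpha}$ restricts to one of $G_{<\beta}$ for each $\beta\le\alpha$.

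The answer sets of the programs $G_{<\alpha}$ are called *partial answer sets*. They include the answer sets of $G$. **Throughout, we consider only programs whose partial answer sets are finite on every input.**

**Branching and cost.** Let $\mathcal A_\alpha$ be the set of answer sets of $G_{<\alpha}$. The *branching* and the *cost* of a program on an input are, respectively,
$$\sup_\alpha|\mathcal A_\alpha|\qquad\text{and}\qquad\sup_\alpha\sum_{J\in\mathcal A_\alpha}|J|.$$
A program whose negation is also locally stratified has branching 1, and its cost is the size of its answer set. Guessing a linear order on $n$ names has branching $n!$.

A *query* maps inputs to sets of atoms with a designated output predicate. A program *computes* it if these are the output atoms that belong to some answer set. All our results also hold with "every answer set" in place of "some answer set".

A program $\Pi'$ is a *translation* of $\Pi$ if, on every input, deleting the atoms of new predicates is a bijection from the answer sets of $\Pi'$ to those of $\Pi$.

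## 3 The Period of an Aggregate Operation

Write $M+a\cdot\omega$ for the multiset $M$ with $a$ further copies of the integer $\omega$. For natural numbers $a$ and $b$, let $a\equiv_O b$ mean that
$$\mathit{op}(M+a\cdot\omega)=\mathit{op}(M+b\cdot\omega)$$
for every $\mathit{op}\in O$, every finite multiset $M$ and every integer $\omega$. We call a triple $(\mathit{op},M,\omega)$ a *test*. It *separates* $a$ and $b$ if this equation fails.

**Proposition 2.** *The relation $\equiv_O$ is a congruence for addition. Either it is equality, or there are unique $\theta\ge0$ and $p\ge1$ such that*
$$a\equiv_O b\quad\text{iff}\quad a=b,\ \text{ or }\ a,b\ge\theta\text{ and }p\mid a-b.$$
*Each operation in $O$ agrees on any two finite multisets whose multiplicities are congruent at every weight.*

**Definition 2.** The number $p$ is the *period* $\operatorname{per}(O)$, and $\theta$ is the *threshold* of $O$. If $\equiv_O$ is equality, both are 0.

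The period of a set is the least common multiple of the periods of its members, and $\operatorname{per}(\emptyset)=1$. As usual, every number divides 0, and 0 divides only itself.

| Operation | Period |
|---|---|
| minimum, maximum, third largest weight, number of distinct weights | 1 |
| count or sum modulo $q$ | $q$ |
| count, sum, product, lower median | 0 |

We can now state the main result.

**Theorem 3.** *For finite sets $O$ and $O'$ of operations, the following conditions are equivalent:*

1. *$\operatorname{per}(O)$ divides $\operatorname{per}(O')$.*
2. *Every function-free $O$-program has a translation into a function-free $O'$-program with the same branching on every input.*
3. *Every query computed by a function-free $O$-program with branching 1 is computed by a function-free $O'$-program whose branching is at most quasi-polynomial in the number of input names.*

Taking $O'=\emptyset$ shows that recursion through an operation can be eliminated, in the sense of condition 2, exactly when its period is 1. Taking $O=\{\mathit{count}\}$ shows that the operations of period 0 are exactly those that can replace all others. In between, counting modulo 6 has the same power as counting modulo 2 and modulo 3 together. Counting modulo 2 cannot replace counting modulo 4, even with the help of exact non-recursive counts.

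## 4 Simulation When the Period Divides

**Theorem 4.** *Suppose that $\operatorname{per}(O)$ divides $\operatorname{per}(O')$. Every function-free $O$-program $\Pi$ of depth $d$ has a translation into a function-free $O'$-program of depth at most $d+1$ with the same branching. If $\operatorname{per}(O')>0$, or if $O'$ contains count or sum, then the cost of the translation is polynomial in the cost of $\Pi$.*

*Proof sketch.* Group the tuples of an aggregate according to what remains when their names are erased. The groups can be coded by integers, so a program can visit them in order. Tests from $O'$, together with boundedly many disequalities, determine the size of each group up to $\equiv_O$. By Proposition 2, this determines the value of the aggregate. ∎

Complete proofs of all results follow the references.

## 5 Separation When the Period Does Not Divide

**Schemes and trees.** Let $\ell,p,g\ge1$. An *$(\ell,p,g)$-scheme* consists of a finite nonempty set $\Theta$ of integer vectors of a common length, called *types*, and a function $m:\Theta\times\Theta\to\mathbb N$ such that:

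- **(M1)** for each $s$, the function $t\mapsto m(t,s)$ is given by a polynomial of degree at most 1;
- **(M2)** for each polynomial $P$ of degree at most $\ell$, the sum $\sum_s m(t,s)P(s)$ does not depend on $t$;
- **(M3)** $m(t,s)\ge g$ and $m(t,s)\equiv m(t',s)\pmod p$ for all $t,t',s$.

A *tree of height $h$* over the scheme has a root of height $h$ and of arbitrary type. Each node of positive height and type $t$ has $m(t,s)$ children of each type $s$, one height lower. By (M2) with $P=1$, all internal nodes have the same number $N$ of children. We write $\tau(y)$ for the type of node $y$, and we use nodes as names.

For a tuple $\mathbf a$ of nodes, let $\operatorname{cl}(\mathbf a)$ consist of the root, the entries of $\mathbf a$ and their ancestors. We write $\mathbf a\sim_r\mathbf b$ if some isomorphism of rooted trees from $\operatorname{cl}(\mathbf a)$ to $\operatorname{cl}(\mathbf b)$ sends $\mathbf a$ to $\mathbf b$ and preserves types at heights at most $r$. For a class $C$ of $\sim_r$, let
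$$\operatorname{ext}(\mathbf a,C)=|\{\mathbf c:\mathbf{ac}\in C\}|.$$

**Proposition 5.** *Let $k,j\ge1$ satisfy $g\ge2k$ and $(\ell+1)^j>k$. Let $C$ be a $\sim_r$-class of tuples of length at most $k$, and let $\mathbf a\sim_r\mathbf b$.*

1. *The numbers $\operatorname{ext}(\mathbf a,C)$ and $\operatorname{ext}(\mathbf b,C)$ are both 0, or both 1, or both at least $g-k$ and congruent modulo $p$.*
2. *If $\mathbf a\sim_{r+j}\mathbf b$, they are equal.*

Informally, suppose that a program knows the types up to height $r$. Counting modulo $p$ then tells it nothing new, and exact counting reveals at most $j$ further heights.

**From trees to programs.** An expression $E$ whose names are nodes can be written uniquely as $E^\circ[\mathbf c]$. Here $\mathbf c$ lists its distinct nodes in order of first occurrence, and the *skeleton* $E^\circ$ has numbered placeholders in their place.

For $E=E^\circ[\mathbf c]$ and $F=F^\circ[\mathbf c']$, we write $\mathbf xE\sim_r\mathbf x'F$ if $E^\circ=F^\circ$ and $\mathbf{xc}\sim_r\mathbf x'\mathbf c'$. The prefixes $\mathbf x,\mathbf x'$ may be empty. An input is *uniform* if it is nonempty, its names are nodes, and it is closed under $\sim_0$.

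**Proposition 6.** *Let $O$ have period $p>0$ and threshold $\theta$. Let $\Pi$ be an $O$-program of depth at most $d$, and let $v\ge1$ bound its arities and the number of variables in each rule. Take a uniform input on a tree of height $h\ge1$ over an $(\ell,p,g)$-scheme, and positive integers $k,j,w$ with*
$$k\ge9hvw^2,\qquad(\ell+1)^j>k,\qquad g\ge\theta+(|\Theta|+1)k. \tag{3}$$
*Suppose that, on this input, either $\Pi$ has cost less than $2^w$, or $\Pi$ is function-free and has branching less than $2^w$.*

*Let $A\sim_{dj}A'$ be atoms whose arguments are nodes or integers. Then for every answer set $J$ there is an answer set $J'$ such that $A\in J$ iff $A'\in J'$.*

The proof combines back-and-forth arguments, in the tradition of counting games (Hella 1996), with the idea that an object with a small orbit has a small support (Blass, Gurevich, and Shelah 1999; Anderson and Dawar 2017). We prove the required support lemma directly.

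**The separating program.** For an operation $\mathit{op}$, let $\Pi_{\mathit{op}}$ be the following program, with output predicate `is`. All variables except `X` and `Y` are numeric.

```
is(X,T,0) :- leaf(X,T).
no(X,T,H) :- height(X,H), H > 0, H1 = H-1, test(T,S,V), weight(W),
     #op{ W,Y : child(X,Y), is(Y,S,H1);  U,I : pad(U,I) } != V.
is(X,T,H) :- height(X,H), H > 0, test(T,S,V), not no(X,T,H).
```

Give every predicate rank 0. Give atoms of `no` and `is` the stages $2i+1$ and $2i+2$ when their last argument is a natural number $i$, and the stages 1 and 2 otherwise. This makes $\Pi_{\mathit{op}}$ a function-free $\{\mathit{op}\}$-program with branching 1 and cost polynomial in the number of input facts. On suitable inputs it recovers the type of every node from the types of the leaves.

**Theorem 7.** *Suppose that $\operatorname{per}(\{\mathit{op}\})$ does not divide $\operatorname{per}(O')$. Let $\Pi'$ be an $O'$-program, possibly with function symbols, that computes the query of $\Pi_{\mathit{op}}$. There is $\varepsilon>0$ such that, for arbitrarily large $n$, the cost of $\Pi'$ on some input with $n$ names is at least*
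$$2^{2^{\varepsilon\sqrt{\log n}}}.$$
*If $\Pi'$ is function-free, the same bound holds for its branching. If $\mathit{op}$ has positive period, or is count or sum, these inputs have $O(n)$ facts.*

The next result shows that, when divisibility fails, unrolling the recursion can be optimal in the number of strata.

**Theorem 8.** *Suppose that $\operatorname{per}(\{\mathit{op}\})$ does not divide $\operatorname{per}(O')$, and let $d\ge0$. There is a function-free $\emptyset$-program of depth $d+1$, with no recursion and no operation other than $\mathit{op}$, whose query is not computed by any function-free $O'$-program of depth at most $d$ with branching bounded by a constant.*

**Company Control.** Consider the query defined by rule (1), on inputs in which holdings are positive and add up to at most the number of shares issued. It matters that this number is part of the input. With whole percentages and the fixed bound 50, the aggregate could be unfolded into finitely many joins.

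**Theorem 9.** *Let $O'$ have positive period; for example, $O'$ may be empty. Let $\Pi'$ be an $O'$-program of depth $d$, possibly with function symbols, that computes Company Control. There is $\varepsilon>0$ such that, for arbitrarily large $n$, its cost is at least $2^{n^\varepsilon}$ on some input with $n$ companies. If $\Pi'$ is function-free, the same bound holds for its branching. The ownership graphs of these inputs are acyclic, and their paths have at most $d+2$ edges.*

## 6 Discussion and Conclusions

For function-free, order-free normal programs with locally stratified aggregates and arbitrary arithmetic, the period determines which recursive aggregates can replace one another without additional guessing. In this setting, the ban on recursion in ASP-Core-2 loses no expressive power for minimum and maximum. It does lose power for every operation whose period differs from 1.

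The lower bounds use only facts as contexts. They therefore also apply to replacements within these classes that must be strongly equivalent up to auxiliary predicates, under either semantics studied by Fandinno and Hansen (2025).

Cost describes evaluation level by level. It is not a lower bound on the running time of a solver, which may propagate information from constraints back to earlier guesses. We also make no claim about disjunctive programs or about replacements whose aggregates violate (S1). It remains open whether the bound of Theorem 7 can be raised to $2^{n^\varepsilon}$ for operations of positive period.

## A Proof of Results

### A.1 Answer Sets and Periods

*Proof of Proposition 1.* Each condition says that $I$ is a model of $G$ and that no $H\subsetneq I$ satisfies a certain reduct: the Ferraris reduct, the FLP reduct, or $G^I$. In all three, a rule whose body is false in $I$ imposes no condition. Any other rule requires its head to be in $H$ whenever a condition on its body atoms holds in $H$.

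Suppose that $H\subsetneq I$ satisfies one of the reducts. Let $\alpha$ be the least level at which $H$ and $I$ differ. Obtain $H'$ from $I$ by removing the atoms of level $\alpha$ that are not in $H$. Then $H'$ satisfies the same reduct. Indeed, rules with heads of level at most $\alpha$ cannot distinguish $H'$ from $H$, and every other relevant rule has its head in $H'$.

Only rules with heads of level $\alpha$ could be violated by $H'$ in any of the reducts. By (S1), their aggregates involve only atoms on which $H'$ and $I$ agree. Also, a negated atom that is true in $I$ is true in $H'$. Hence all three reducts impose the same conditions on $H'$, and $H'$ satisfies them all. ∎

*Proof of Proposition 2.* If $a\equiv_O b$, then $a+c\equiv_O b+c$, because $c$ copies of $\omega$ can be absorbed into $M$. So $\equiv_O$ is a congruence.

Suppose it is not equality. Let $\theta$ be the least number congruent to a larger one, and let $p>0$ be least with $\theta\equiv_O\theta+p$. Numbers below $\theta$ are congruent only to themselves. Each $a\ge\theta$ is congruent to $\theta+((a-\theta)\bmod p)$. If $\theta+i\equiv_O\theta+i'$ with $0\le i<i'<p$, then adding $p-i'$ contradicts the minimality of $p$. This gives the stated description.

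For the last claim, change the multiplicity of one weight at a time. ∎

### A.2 Simulation

*Proof of Theorem 4.* Let $\theta$ and $\theta'$ be the thresholds of $O$ and $O'$, and let $p'=\operatorname{per}(O')$. Say that $c$ *matches* $a$ if $c\equiv_{O'}a$ and $\min(c,\theta)=\min(a,\theta)$. By divisibility and Proposition 2, this implies $c\equiv_O a$.

The *key* $\kappa(\mathbf u)$ of a tuple is a positive integer that codes the result of replacing every name in $\mathbf u$ by one fixed marker. It is invariant under renaming and determines the weight. Suppose that the input has $n$ names and that tuples in $\Pi$ have length at most $\lambda$. Since $\Pi$ is function-free, at most $(n+1)^\lambda$ tuples over the input names share a key.

Put $b=\theta+\theta'+p'$ if $p'>0$, and $b=(n+1)^\lambda$ otherwise. In both cases, the number of collected tuples with a given key is matched by some *candidate* in $\{0,\dots,b\}$. Fix finitely many tests from $O'$ that separate all pairs of $\equiv_{O'}$-inequivalent candidates. If $O'$ contains count or sum, the single test with $M=\emptyset$ and $\omega=1$ suffices.

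**Tables.** The translation first collects the input names and counts them with a non-recursive aggregate. From $n$, built-ins generate the following finite tables:

- `cand(C)` lists the candidates;
- `test_o(Q,W)` says that test `Q` has operation `o` and weight `W`;
- `pad(Q,U,I)` says that the `I`-th member of the multiset of test `Q` is `U`;
- `res(Q,C,V)` says that test `Q` gives the value `V` on candidate `C`.

**Modules.** Consider an occurrence of (2), with $\mathit{op}\in O$, in a rule $R$. Let $\mathbf Y$ list the global variables bound by the basic literals of $R$. By safety, it contains all global variables of the elements. Let $\mathit{valid}(\mathbf Y)$ be the built-in saying that these values extend to an instance of $R$.

Define a new atom $\mathit{guard}(\mathbf Y)$ by a rule whose body consists of the positive atoms of $R$, the built-ins used to bind $\mathbf Y$, and $\mathit{valid}(\mathbf Y)$.

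The *module* of this occurrence consists of the rules below. Its predicates are new and carry $\mathbf Y$ as hidden arguments. Every body also contains $\mathit{guard}(\mathbf Y)$ and $\mathit{valid}(\mathbf Y)$. For each element $\mathbf u_i:\mathbf l_i$ and each operation `o` in $O'$, the module contains

```
key(K)    :- l_i, K = κ(u_i).
fail(K,C) :- key(K), test_o(Q,W), res(Q,C,V),
    #o{ W,0,u_1 : l_1, K = κ(u_1); ... ; W,0,u_m : l_m, K = κ(u_m);
        U,1,I : pad(Q,U,I) } != V.
```

For each $c$ with $1\le c\le\theta$, it defines an atom saying that at least $c$ tuples have key `K`. The defining rules join $c$ elements, with local variables renamed apart, and require distinct tuples with that key. Further rules derive `fail(K,C)` for a key and a candidate whenever this atom disagrees with the comparison `C` $\ge c$.

The candidates that do not fail are exactly those that match the true number $a$ of tuples with key `K`. To see this, note that $a$ is $\equiv_{O'}$-equivalent to some candidate, and that the tests separate inequivalent candidates.

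The remaining rules select the least matching candidate and traverse the keys:

```
ok(K,C)     :- key(K), cand(C), not fail(K,C).
beaten(K,C) :- ok(K,C), ok(K,C1), C1 < C.
mult(K,C)   :- ok(K,C), not beaten(K,C).
stop(0).
stop(K)     :- key(K).
gap(K,K2)   :- stop(K), key(K1), key(K2), K < K1, K1 < K2.
more(K)     :- stop(K), key(K1), K < K1.
acc(0,0).
acc(K2,S2)  :- acc(K,S), mult(K2,C), K < K2, not gap(K,K2),
               S2 = add(S,K2,C).
val(V)      :- acc(K,S), not more(K), V = eval(S).
```

Here integers code finite multisets, with 0 coding the empty one. The function `add` inserts `C` copies of the weight of key `K2`, and `eval` applies $\mathit{op}$. By Proposition 2, when the guard holds, `val` holds of the value of the original aggregate and of nothing else.

In $R$, replace the aggregate literal by $\mathit{val}(\mathbf Y,V)$ and $V\prec\gamma$, where $V$ is fresh. Complement the comparison if the literal was negated. Do this for every occurrence of an operation in $O$. All resulting rules are safe and function-free.

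**Levels.** Collect the names at level $(0,1)$, and put their count and the tables at level $(1,0)$. Move each old non-input atom from level $(\rho,\beta)$ to level $(\rho+1,1+\beta)$.

For valid $\mathbf y$, give the guard and all module atoms indexed by $\mathbf y$ the least level of a head of an instance of $R$ that extends $\mathbf y$. Atoms with an invalid index occur in no instance and can be given stage 1. This assignment is invariant under renaming. The positive atoms of $R$ are at or below the level of the module, and the atoms of the original elements are strictly below it. Hence (S1) and (S2) hold for $O'$, and the depth is at most $d+1$.

**Correctness.** We argue by induction on levels. Fix a partial answer set of the lower levels. For each $\mathbf y$, the module is then a stratified program in its own atoms. If the guard is false, it derives nothing. If the guard is true, it has a unique answer set, which contains the correct value. So each new partial answer set has the form $J^+$, where $J$ is its old part and $J^+$ adds these uniquely determined atoms.

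The set $J$ satisfies an instance of $R$ iff $J^+$ satisfies its replacements. Hence $J$ is a model of the old rules iff $J^+$ is a model of the new ones. In that case, the least models of the reducts are contained in $J$ and $J^+$, respectively.

In the new reduct, each `val` atom of $J^+$ is derivable from its guard and from atoms of lower level. The guard requires only the positive atoms that $R$ already requires. So the two reducts derive the same old atoms at the current level. It follows that $J\mapsto J^+$ is a bijection between the partial answer sets at corresponding levels. The new bottom levels have a unique answer set, so branching is preserved.

By safety, the numbers of guards and keys are polynomial in $|J|$. Thus $|J^+|$ is finite, and polynomial in $|J|$ and the size of the tables. The tables have constant size if $p'>0$, and size polynomial in $n$ if $O'$ contains count or sum. This gives the cost bound. ∎

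### A.3 Counting in Trees

*Proof of Proposition 5.* If the tuples of $C$ have no prefix that is $\sim_r$-equivalent to $\mathbf a$, both numbers are 0. Otherwise, let $Q$ be the closure of a member of $C$, and let $Q_0$ be the closure of its prefix. Label the nodes of height at most $r$ with their types. The tree $Q$ has at most $k$ nodes of each height.

An *embedding* is an injection that preserves heights and parents, and sends each labelled node to a node of that type. The tuple $\mathbf a$ determines an embedding $\varphi_{\mathbf a}$ of $Q_0$, and $\operatorname{ext}(\mathbf a,C)$ is the number of its extensions to $Q$. The same holds for $\mathbf b$.

*Item 1.* If $Q=Q_0$, both numbers are 1. Otherwise, place the new nodes one at a time, from the top down.

An unlabelled node has $N-u$ possible images, where $u$ counts its siblings already placed. A node with label $s$ has $m(t,s)-u$ possible images, where $t$ is the type of the image of its parent and $u$ counts its already placed siblings with label $s$.

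Each of these numbers is at least $g-k$. By (M3), its residue modulo $p$ depends neither on earlier choices nor on whether we started from $\mathbf a$ or $\mathbf b$. Both totals are therefore congruent to the product of these residues.

*Item 2.* For $q\in Q\setminus Q_0$, let $f_q(t)$ count the embeddings of the subtree at $q$ that send $q$ to a given node of type $t$ and of the same height. Let $\nu(q)$ count the nodes of height $r$ in that subtree. For a set $B$ of siblings, put $f_B=\prod_{q\in B}f_q$ and $\nu(B)=\sum_{q\in B}\nu(q)$. Note that $\nu(B)\le k$.

Let $Z$ be a set of siblings in $Q\setminus Q_0$, and let $U$ be a set of siblings of the same height in the tree. By Möbius inversion on partitions, the number of ways to embed the subtrees at $Z$ at distinct members of $U$ is
$$\sum_{\pi}\mu(\pi)\prod_{B\in\pi}\ \sum_{y\in U}f_B(\tau(y)). \tag{4}$$
Here $\pi$ ranges over the partitions of $Z$, and $\mu(\pi)=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$. If $U$ consists of all children of a node of type $t$, the innermost sum is
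$$F_B(t)=\sum_s m(t,s)f_B(s),$$
which has degree at most 1 by (M1).

We claim the following for every height $i>r$. If $B$ is a nonempty set of new siblings of height $i-1$, and $q$ is a new node of height $i$, then $F_B$ and $f_q$ are given on $\Theta$ by polynomials with
$$\deg F_B\le\frac{\nu(B)}{(\ell+1)^{i-r-1}},\qquad\deg f_q\le\frac{\nu(q)}{(\ell+1)^{i-r-1}}. \tag{5}$$

By (4), the first bound implies the second. For $i=r+1$, the first bound holds because $\nu(B)=|B|\ge1$. For $i>r+1$, it is immediate if its right-hand side is at least 1. Otherwise, the induction hypothesis gives
$$\deg f_B\le\frac{\nu(B)}{(\ell+1)^{i-r-2}}<\ell+1,$$
so $F_B$ is constant by (M2). This proves (5).

Now $\operatorname{ext}(\mathbf a,C)$ is a product of expressions (4), one for each $q\in Q_0$. In the factor for $q$, the set $Z$ consists of the children of $q$ outside $Q_0$, and $U$ consists of the children of $\varphi_{\mathbf a}(q)$ outside $\varphi_{\mathbf a}(Q_0)$. We compare this factor with the one for $\mathbf b$. Let $i$ be the height of $q$.

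If $i\le r+j$, the two images of $q$ have the same type, and so do their corresponding excluded children. The factors are equal.

If $i>r+j$, each innermost sum is $F_B(t)$ minus the contributions of the excluded children. By (5) and $(\ell+1)^j>k$, the function $F_B$ is constant. If $i=r+j+1$, corresponding excluded children have the same type. If $i>r+j+1$, then $f_B$ is constant by (5). In both cases the contributions agree, so the factors are again equal. ∎

### A.4 Supports and Transfer of Answer Sets

Assume the hypotheses of Proposition 6. Put $k_0=vw$ and $k_1=6hvw^2$, so that $k_1+3k_0\le k$.

Automorphisms of the tree are understood to preserve types. Every type-preserving isomorphism between closures extends to an automorphism. Since the input is uniform, automorphisms permute the answer sets of each $G_{<\alpha}$. Since it is nonempty, branching is at most cost. So under either hypothesis, each partial answer set has fewer than $2^w$ images under automorphisms. By safety, all its names are nodes.

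**Lemma 10.** *Every argument of an atom in a partial answer set contains at most $w$ distinct nodes.*

*Proof.* This is clear for function-free programs. Otherwise the cost is less than $2^w$.

Suppose that an argument contains more than $w$ nodes. Their closure has at least $w$ nodes besides the root. The number of its type-preserving embeddings is a product of falling factorials $a(a-1)\cdots(a-c+1)$, one for each group of $c$ siblings of the same type, with $a\ge c$ and $a\ge g\ge4$. Each of these is at least $2^c$.

The atom therefore has at least $2^w$ distinct images under automorphisms. They all occur in answer sets of the same program $G_{<\alpha}$, which contradicts the cost bound. ∎

Call an atom *small* if its names are nodes and there are at most $k_0$ of them. Call a rule instance *small* if the value of each global variable contains at most $w$ names, all of them nodes. A *support* of a set $J$ of atoms is a tuple $\mathbf x$ of at most $k_1$ nodes such that every automorphism fixing $\mathbf x$ fixes $J$.

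**Lemma 11.** *Every partial answer set $J$ has a support.*

*Proof.* For each pair of siblings of the same type, fix a *swap*: an involutive automorphism that exchanges their subtrees and fixes everything else. Call it *bad* if it does not fix $J$.

Let $\sigma_1,\dots,\sigma_c$ be bad swaps of disjoint pairs at a common height. They commute and move disjoint sets of nodes. Choose $A_i\in J$ with $\sigma_iA_i\notin J$. For $i'\ne i$, draw an arc from $i$ to $i'$ if $\sigma_{i'}$ moves a node of $A_i$.

By Lemma 10, all outdegrees are at most $k_0$. So every subgraph of the underlying undirected graph has a vertex of degree at most $2k_0$, and there is an independent set $Z$ of size at least $c/(2k_0+1)$.

For $Y\subseteq Z$, let $\sigma_Y$ be the product of the swaps indexed by $Y$. For $i\in Z$, we have $A_i\in\sigma_YJ$ iff $i\notin Y$. Thus $J$ has at least $2^{|Z|}$ images, and so $c<(2k_0+1)w$.

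At each height below $h$, choose a maximal family of disjoint pairs with bad swaps. Let $\mathbf x$ list all their nodes. Its length is at most $2h(2k_0+1)w\le k_1$. By maximality, every swap of two nodes outside $\operatorname{cl}(\mathbf x)$ fixes $J$.

These swaps also fix $\operatorname{cl}(\mathbf x)$ pointwise, because it is closed under ancestors. Any automorphism fixing $\mathbf x$ can be reduced to the identity by composing it with such swaps, one height at a time from the top. Hence it fixes $J$. ∎

Call $J$ *tame over $\mathbf x$* if, for every $\rho$ and all small atoms $A,A'$ of rank $\rho$,
$$\mathbf xA\sim_{\rho j}\mathbf xA'\quad\text{implies}\quad(A\in J\text{ iff }A'\in J).$$

A *$\rho$-relabelling* is a map $\tau'$ from nodes to $\Theta$ with two properties. It agrees with $\tau$ at the root and at heights at most $\rho j$, and every internal node has at least $k$ children with each $\tau'$-label.

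Given $\tau'$, write $\mathbf a\approx\mathbf b$ if some isomorphism $\varphi$ between their closures sends $\mathbf a$ to $\mathbf b$ and satisfies $\tau'(\varphi(y))=\tau(y)$ for all $y$. Extend this notation to expressions through skeletons, as before.

The relation $\approx$ implies $\sim_{\rho j}$. It also has the *back-and-forth property* up to length $k$: any extension of either tuple can be matched on the other side, by placing new nodes from the top down. Each $\sim_r$ has this property too, by Proposition 5(1).

For $\mathbf x\approx\mathbf x'$ and a set $J$ of small atoms supported by $\mathbf x$, define the *transfer* of $J$ as
$$J^*=\{A':\mathbf xA\approx\mathbf x'A'\text{ for some }A\in J\}.$$
Then
$$\mathbf xA\approx\mathbf x'A'\quad\text{implies}\quad(A\in J\text{ iff }A'\in J^*). \tag{6}$$
Indeed, if also $\mathbf xB\approx\mathbf x'A'$ with $B\in J$, then an automorphism fixing $\mathbf x$ sends $B$ to $A$.

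**Lemma 12.** *Let $J$ be an answer set of $G_{<\alpha}$ with support $\mathbf x$. Suppose that all heads in $G_{<\alpha}$ have rank at most $\rho$, and that $J_{<\beta}$ is tame over $\mathbf x$ for every $\beta<\alpha$. Then, for every $\rho$-relabelling and every $\mathbf x'$ with $\mathbf x\approx\mathbf x'$, the transfer $J^*$ is an answer set of $G_{<\alpha}$.*

*Proof.* The atoms of $J^*$ have the same skeletons as those of $J$. So $J^*$ is finite and satisfies the bound of Lemma 10.

Let $R$ be a small instance in $G_{<\alpha}$, and let $\mathbf xR\approx\mathbf x'R'$. Then $R'$ is a renaming of $R$, so it is an instance with the same level.

*Step 1: corresponding aggregates of $R$ and $R'$ have the same value in $J$ and $J^*$, respectively.*

Consider an aggregate with operation $\mathit{op}$. Put $r=\rho j$ if $\mathit{op}\in O$, and $r=(\rho-1)j$ otherwise. By (S1) and (S2), we have $r\ge0$, and all atoms in its element instances have rank at most $r/j$. For every small such atom $B$,
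$$\mathbf xB\sim_r\mathbf x'B'\quad\text{implies}\quad(B\in J\text{ iff }B'\in J^*). \tag{7}$$
To see this, choose $B''$ with $\mathbf xB''\approx\mathbf x'B'$. Then $\mathbf xB''\sim_r\mathbf xB$. The level of $B$ is below that of the head of $R$, so tameness gives $B\in J$ iff $B''\in J$. Now apply (6).

Let $\mathbf a$ list $\mathbf x$ followed by the nodes of $R$, and define $\mathbf b$ likewise from $\mathbf x'$ and $R'$. Thus $\mathbf a\sim_{\rho j}\mathbf b$. Let $S$ and $S'$ be the sets collected by the two aggregates. By safety, each of their tuples contains at most $k_0$ nodes. For any tuple skeleton $\mathbf u^\circ$ with at most $k_0$ placeholders,
$$\mathbf{ac}\sim_r\mathbf{bc}'\quad\text{implies}\quad(\mathbf u^\circ[\mathbf c]\in S\text{ iff }\mathbf u^\circ[\mathbf c']\in S'). \tag{8}$$
Indeed, an element instance witnessing either membership uses at most $k_0$ further nodes. Match them on the other side by the back-and-forth property, which applies since $k_1+3k_0\le k$. The resulting instance satisfies the built-ins by invariance under renaming, and the other literals by (7).

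By (8) and Proposition 5(1), for each skeleton there is a family $\mathcal C$ of $\sim_r$-classes such that $S$ and $S'$ contain, respectively,
$$\sum_{C\in\mathcal C}\operatorname{ext}(\mathbf a,C)\qquad\text{and}\qquad\sum_{C\in\mathcal C}\operatorname{ext}(\mathbf b,C)$$
tuples with that skeleton.

If $\mathit{op}\notin O$, then $\mathbf a\sim_{r+j}\mathbf b$, and the sums are equal by Proposition 5(2). If $\mathit{op}\in O$, they are $\equiv_O$-congruent by Proposition 5(1), because $g-k\ge\theta$. A skeleton determines its weight. So the two multisets of weights are equal in the first case, and have congruent multiplicities in the second. By Proposition 2, the values agree.

*Step 2: $J^*$ is the least model of its reduct.*

Let $K_i$ and $K_i'$ be the sets derived in $i$ rounds from the reducts of $G_{<\alpha}$ relative to $J$ and $J^*$. Each $K_i$ is contained in $J$ and is supported by $\mathbf x$, so (6) applies to it. We show by induction that $K_i'=K_i^*$. Both sets are empty for $i=0$.

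Input facts correspond under $\approx$ by uniformity. Any other instance that fires in round $i+1$, on either side, has its positive atoms in $J$ or in $J^*$. By safety it is small. By the back-and-forth property it has a partner under $\approx$, and the partner can be chosen to extend any given correspondence of the heads.

The partner also fires. Its positive atoms are handled by the induction hypothesis, its negated atoms by (6), and its aggregates by Step 1. Hence $K_{i+1}'=K_{i+1}^*$.

Taking unions gives $\bigcup_iK_i'=J^*$. ∎

**Lemma 13.** *Every partial answer set is tame over each of its supports.*

*Proof.* Equivalent atoms have the same level, and a support of $J$ also supports every restriction $J_{\le\beta}$. It therefore suffices to treat answer sets $J$ of $G_{\le\beta}$, by induction on $\beta$.

Let $\mathbf x$ be a support of $J$. By the induction hypothesis, $J_{<\beta}$ is tame over $\mathbf x$. Let $\rho$ be the rank component of $\beta$. Take small atoms $A,A'$ of level $\beta$ with $\mathbf xA\sim_{\rho j}\mathbf xA'$, witnessed by an isomorphism $\varphi$.

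Choose $\tau'$ that agrees with $\tau$ on $\operatorname{cl}(\mathbf x)$ and at heights at most $\rho j$, and that has the following property. If the children of a node lie above height $\rho j$, then for all $s,s'\in\Theta$ at least $k$ of them lie outside $\operatorname{cl}(\mathbf x)$ and have type $s$ and label $s'$. This is possible because $g\ge(|\Theta|+1)k$.

Then $\tau'$ is a $\rho$-relabelling and $\mathbf x\approx\mathbf x$. By Lemma 12, the transfer $J^*$ is an answer set of $G_{\le\beta}$. By Lemma 11, it has a support $\mathbf z$.

We embed the closure of $\mathbf x$ and the nodes of $A$ into the tree in two ways. Both embeddings preserve types, fix $\operatorname{cl}(\mathbf x)$, and send all other nodes outside $\operatorname{cl}(\mathbf{xz})$. The image of a node $y$ has $\tau'$-label $\tau(y)$ in the first embedding, and $\tau(\varphi(y))$ in the second.

These requirements are consistent at heights at most $\rho j$, where $\tau(y)=\tau(\varphi(y))$. The embeddings can be built from the top down. At each step there are at least $k$ suitable children outside $\operatorname{cl}(\mathbf x)$, and at most $k_1+k_0<k$ of them are excluded.

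Let $B_1$ and $B_2$ be the two images of $A$. An automorphism fixing $\mathbf{xz}$ sends $B_1$ to $B_2$, so $B_1\in J^*$ iff $B_2\in J^*$. Moreover, $\mathbf xA\approx\mathbf xB_1$ and $\mathbf xA'\approx\mathbf xB_2$. By (6), $A\in J$ iff $A'\in J$. ∎

*Proof of Proposition 6.* Let $\mathbf x$ be a support of $J$. By the back-and-forth property, choose $\mathbf x'$ with $\mathbf xA\sim_{dj}\mathbf x'A'$, witnessed by $\varphi$. Set $\tau'(\varphi(y))=\tau(y)$ on the image of $\varphi$, and $\tau'=\tau$ elsewhere.

At most $k$ labels change at each height, and $g\ge2k$. So $\tau'$ is a $d$-relabelling, and $\mathbf xA\approx\mathbf x'A'$. By Lemma 13, and Lemma 12 with $\alpha=(d+1,0)$, the transfer $J^*$ is an answer set. By (6), $A\in J$ iff $A'\in J^*$. ∎

### A.5 Separation and Classification

**Lemma 14.** *Let $p\ge1$, and suppose that $\operatorname{per}(\{\mathit{op}\})$ does not divide $p$. For all $\ell,g\ge1$ there is an $(\ell,p,g)$-scheme with $|\Theta|=4^{\ell+1}$ and $N=(g+p)|\Theta|$ that has the following property. On every tree over it there is a uniform input for which $\Pi_{\mathit{op}}$ derives $\mathit{is}(y,t,i)$ exactly when $y$ has type $t$ and height $i$. Types are coded by integers.*

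*Proof.* Let $L=2(\ell+1)$ and $\Theta=\{0,1\}^L$. Write a type as $s=(s',s'')$, with halves of length $\ell+1$. Since $2^{\ell+1}\ge L$, we can choose distinct $c_1,\dots,c_L\in\{0,1\}^{\ell+1}$.

Let $\delta_i(s)=(-1)^{|s'|}$ if $s''=c_i$, and $\delta_i(s)=0$ otherwise. Here $|s'|$ is the number of ones in $s'$. Put $a=g+p$ and
$$m(t,s)=a+p\sum_{i=1}^L t_i\,\delta_i(s).$$
At most one term of the sum is nonzero, so (M1) and (M3) hold. A monomial of degree at most $\ell$ omits some coordinate of $s'$, and flipping that coordinate reverses the sign of $\delta_i$. Thus $\sum_s\delta_i(s)P(s)=0$ whenever $\deg P\le\ell$. This gives (M2) and the value of $N$.

For the type $s_i=(\mathbf 0,c_i)$ we have $m(t,s_i)=a+pt_i$. By Proposition 2, some test $(\mathit{op},M,\omega)$ separates $a$ and $a+p$. Let $\gamma_0\ne\gamma_1$ be its values on these two numbers.

The input lists the child relation, the heights, and the types of the leaves. It also contains $\mathit{weight}(\omega)$, facts $\mathit{pad}(u,i)$ enumerating $M$, and $\mathit{test}(t,s_i,\gamma_{t_i})$ for all $t$ and $i$. (If $\mathit{op}$ takes the values $\mathit{inf}$ or $\mathit{sup}$, the third argument of `test` is read as an integer code of a number, decoded by a built-in.) This input is uniform.

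We argue by induction on height. The first rule handles leaves. At an internal node of type $t$, the aggregate for $s_i$ has value $\gamma_{t_i}$. So `no` holds exactly for the types that differ from $t$ in some coordinate. ∎

*Proof of Theorem 7.* The period $p$ of $O'$ is positive, because every number divides 0. Let $\theta$ be the threshold of $O'$, and take $d$ and $v$ for $\Pi'$ as in Proposition 6. For large $k$, put
$$\ell=1,\quad j=\lfloor\log_2k\rfloor+1,\quad h=dj+2,\quad g=\theta+17k,\quad w=\left\lfloor\sqrt{k/(9hv)}\right\rfloor.$$
The scheme of Lemma 14 has 16 types, so (3) holds. Take the input of that lemma on a tree of height $h$.

Let $y$ and $y'$ be children of the root with different types, and let $t=\tau(y)$. Their height is $dj+1$, so
$$\mathit{is}(y,t,h-1)\sim_{dj}\mathit{is}(y',t,h-1).$$
The query contains the first atom and not the second. By Proposition 6, the cost of $\Pi'$ is at least $2^w$. If $\Pi'$ is function-free, so is its branching.

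We have $N=O(k)$ and $h=O(\log k)$. Hence the number $n$ of nodes satisfies $n\ge k$ and $\log n=O(\log^2k)$. For large $k$ and a suitable $\varepsilon>0$,
$$w\ge k^{1/3}\ge2^{\varepsilon\sqrt{\log n}}.$$

The input has $O(n)+|M|$ facts. For count and sum we can take $M=\emptyset$. If $\mathit{op}$ has positive period, the test can be chosen to depend only on the $\equiv_{\{\mathit{op}\}}$-class of $a$. There are finitely many classes, so $|M|$ is bounded. ∎

*Proof of Theorem 3.* Theorem 4 shows that condition 1 implies condition 2, and condition 2 clearly implies condition 3.

If condition 1 fails, the period of some $\mathit{op}\in O$ does not divide $\operatorname{per}(O')$. The program $\Pi_{\mathit{op}}$ is a function-free $O$-program with branching 1. The bound in Theorem 7 eventually exceeds $2^{(\log n)^c}$ for every $c$, so condition 3 fails. ∎

*Proof of Theorem 8.* Unroll $\Pi_{\mathit{op}}$ for the heights $0,\dots,d+1$, using separate predicates of rank $i$ for height $i$. The result has no recursion and has depth $d+1$. Take the last copy of `is` as its output predicate.

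Suppose that a function-free $O'$-program of depth at most $d$ computes the same query, with branching less than $2^w$ for a constant $w$. Let $p$, $\theta$ and $v$ be as in the proof of Theorem 7. Put
$$h=d+2,\quad k=9hvw^2,\quad\ell=k,\quad j=1,\quad g=\theta+(4^{k+1}+1)k.$$
Then (3) holds for the scheme of Lemma 14. Two children of the root with different types are $\sim_d$-equivalent, but the query distinguishes them. This contradicts Proposition 6. ∎

*Proof of Theorem 9.* Let $p$ and $\theta$ be the period and threshold of $O'$. We obtain a smaller scheme from the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (see Borwein and Ingalls 1994).

Let $z=8(k+1)^3$. Associate with each subset of $\{0,\dots,z-1\}$ its power sums for the exponents $0,\dots,k$. The number of possible results is at most
$$(z^{k+1}+1)^{k+1}\le(2z)^{(k+1)^2}<2^z,$$
so two distinct subsets have the same power sums.

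Let $\delta$ be the difference of their indicator vectors, and let $L$ be its last nonzero position. Choose the sign so that $\delta_L=1$. Then $1\le L<z$, and $\sum_s\delta_sP(s)=0$ whenever $\deg P\le k$.

Put $\Theta=\{0,\dots,L\}$, $g=\theta+(L+2)k$ and $b=g+2pL$. Define
$$m(t,s)=b+pt\delta_s\quad(s<L),\qquad m(t,L)=Lb-2p(L-1)+pt.$$
This is a $(k,p,g)$-scheme with $N=2(Lb-p(L-1))=O(k^7)$. Moreover,
$$m(t,L)>N/2\quad\text{iff}\quad t=L. \tag{9}$$

Take a tree of height $h=d+2$, and make each node a company with $N$ shares. The root owns all shares of every leaf of type $L$. For every internal node other than the root, each of its children owns one of its shares. This input is uniform, and its ownership graph is acyclic with paths of at most $d+2$ edges. By (9) and induction on height, the root controls another node exactly when that node has type $L$.

Put $j=1$ and $w=\lfloor\sqrt{k/(9hv)}\rfloor$, with $v$ as in Proposition 6 and $k$ large. Then (3) holds. The children of the root are all $\sim_d$-equivalent, yet the root controls some of them and not others. By Proposition 6, the cost is at least $2^w$, and so is the branching in the function-free case.

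Finally, the number of companies satisfies $k\le n=O(k^{7(d+2)})$. Hence $w\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $k$. ∎
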